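# How many limit orders does a market maker need in a FIFO order book?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the order book model of Abergel, Huré and Pham, a market maker holds at most $M$ limit orders, and the queue rank of each one is a state variable. We study how her value depends on $M$. Posting and cancelling are free, her orders do not affect the other participants, and the cancellations of the latter hit uniformly chosen orders. Without a cap, the ranks reduce exactly to one integer per price level. If market orders arrive at most a constant times as fast as an individual order is cancelled, an explicit ladder of $M$ orders tracks the solution of this reduced problem. For a fixed number of levels and queues of length at most $L$, its loss per renewal of a queue is $O(\log(2+L/M)/M)$ times the value of first priority.

We then find the exact loss in a book of depth about $L$ with fixed quotes, constant rates and finitely many inventory and signal states. Under a nondegeneracy assumption, the cap lowers the optimal long-run gain by $(c+o(1))\log(L/M)/M$ when $\log L\ll M\ll L$. The constant $c$ comes from a recursion that involves neither $L$ nor $M$. It is positive exactly when the uncapped optimal strategy keeps leaving and re-entering the front of a queue. In that case the loss tends to zero if and only if $M/\log L\to\infty$.

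## 1 Introduction

Under price-time priority, a new limit order joins the back of its queue. A market maker who cancels an order at the front, because of her inventory or of an adverse signal, may have to wait for the whole queue before she trades again. A familiar remedy is to keep spare orders further back. It is natural to ask how many are needed, and where they should stand.

Models in the line of Avellaneda and Stoikov (2008) describe fills by an intensity and have no queue ranks. Ranks appear in the queueing models of Cont, Stoikov and Talreja (2010) and Huang, Lehalle and Rosenbaum (2015). Moallemi and Yuan (2017) value the position of one order, and Donnelly and Gan (2018) study when to place and cancel such an order. Lehalle, Mounjid and Rosenbaum (2018) treat the execution of a small quantity. Lu and Abergel (2018) compute strategies for one bid and one ask order.

The closest work is Abergel, Huré and Pham (2020). They allow a fixed, possibly large, number of orders, put all their ranks in the state, and solve the resulting problem by quantization. Cheridito and Weiss (2026) also fix a budget of orders, and pass the list of ranks to a reinforcement learning algorithm. In both papers the cap is given. We know of no earlier bound on what it costs.

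In this paper we determine this cost. Without a cap, the market maker can keep an order between any two orders of the other participants, so only her first rank matters (Proposition 3.1). Most of these orders are wasted. When cancellations are uniform and market orders are not too frequent, two given orders near position $k$ reach the front together with probability $O(k^{-2})$, so it seldom matters that nothing of hers lies between them. This leads to a ladder with roughly geometric ranks, whose loss we bound for state-dependent intensities and moving prices (Theorem 3.1). Its pruning rule is in the spirit of the exponential histograms of Datar et al. (2002) and of online checkpointing (Ahlroth, Pottonen and Schumacher 2013).

The main result, Theorem 4.1, gives the asymptotic loss with its exact constant in a deep book with fixed quotes and constant rates. Its lower bound holds for all strategies, including those that watch every cancellation and adapt to it.

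Section 2 describes the model. Section 3 contains the reduction and the ladder, and Section 4 the exact asymptotics and an example in closed form. Section 5 extends the upper bound to fills that alter the book. The proofs for Section 4 are in the appendices.

## 2 Model setup

### 2.1 Order book representation

We use the book of Abergel, Huré and Pham (2020). Orders have unit size. Each side has $K$ price levels in a frame that moves with the quotes, and a level entering the frame carries a fixed volume. The orders of participants other than the market maker are called *external*.

A *queue* is a price level on one side, followed over a maximal time interval during which it lies in the frame and is not inside the spread. At most $2K$ queues exist at a time. Those present at time $0$ are regarded as born then.

The external orders of a queue occupy positions $1,\dots,n$, and the first is the *head*. A limit order takes position $n+1$. A cancellation removes one external order. A market order removes the head of a best queue.

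**(Harrivals)** The book is a Markov jump process whose intensities are at most linear in the volumes. It is not affected by the market maker.

**(Hcancel)** In a nonempty queue, all external orders have the same cancellation intensity $\theta_t$. The intensity $\mu_t$ of market orders at that queue satisfies $\mu_t\le\kappa\theta_t$, for a constant $\kappa$.

**Remark 2.1.** Assumption (Hcancel) is an addition to the original model. The rates $\theta_t$ and $\mu_t$ may depend on the queue and on the whole book. The inequality holds, for instance, when market order intensities are constant and cancellation intensities are proportional to the volumes.

### 2.2 Market maker strategies

*Gap* $k$ of a queue, for $0\le k\le n$, consists of the market maker's orders that have exactly $k$ external orders ahead of them. When the external order at position $k$ leaves, gaps $k-1$ and $k$ merge.

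At time $0$ and after each event, she may cancel any of her orders and add orders to the last gap of any queue, at no cost. Her orders disappear when their queue dies.

**(Hcontrol)** She holds at most $M$ orders in total. We write $M=\infty$ when there is no cap.

She is *exposed* in a queue when its gap $0$ is nonempty. A market order at that queue then fills one of her orders. Since the book is uncontrolled, it also removes the head; Section 5 treats the other convention.

We write $\xi_t$ for her cash, her inventory and the book. Exposure at a best quote may be forbidden for some values of $\xi$, which allows position limits. The state $\xi$ and the gap sizes form a controlled Markov process. Allowing her to randomize, or to use the full order-by-order history, therefore does not change her value.

## 3 The market-making problem with and without a cap

### 3.1 Definition of the problem and reduction of the ranks

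She starts with no orders, and her value is
$$V_M=\sup\ \mathbb E\Big[\int_0^T f(\xi_t)\,dt+G(\xi_T)\Big].$$

**(Hrewards)** The functions $f$ and $G$ have polynomial growth.

The number of events in $[0,T]$ is dominated by a linear birth process and has moments of all orders. The total reward is bounded by a polynomial in this number.

In the *reduced problem*, each queue carries one integer $\rho\in\{0,\dots,n\}$, with the following rules.

- At the birth of the queue, $\rho=n$.
- When an external order at a position at most $\rho$ leaves, $\rho$ decreases by one.
- A market order gives a fill if and only if $\rho=0$.
- When $\rho=0$ and $n\ge1$, she may *withdraw*, that is, set $\rho=1$. She must do so if exposure is forbidden. There is no other decision.

Once the orders present at birth have left, $\rho$ is a single bit. Let $W(t,\xi,\rho)$ be the value just before a decision, where $\rho$ now lists all queues. There are finitely many decisions, so standard dynamic programming gives a Markov maximizer in the Bellman equation at event times (see Bäuerle and Rieder 2011).

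**Proposition 3.1.** *Under (Harrivals), (Hcancel) and (Hrewards), $V_\infty=W(0,\xi_0,\rho_0)$, where $\rho_0$ lists the initial queue lengths.*

*Proof.* Given a strategy, let the reduced strategy withdraw whenever $\rho=0$, $n\ge1$ and the true market maker is not exposed after her decision. Then all gaps $k<\rho$ are empty at all times. Indeed, this holds at birth and is preserved by departures, withdrawals and additions to the last gap. So in a nonempty queue she is exposed exactly when $\rho=0$, and the two strategies have the same fills.

Conversely, any reduced strategy is realized by keeping one order in each gap $k\ge\rho$. After a fill, the order in gap $1$ moves to gap $0$. ∎

### 3.2 The ladder strategy

Fix an integer $p\ge1$ and set
$$\varepsilon(n)=\frac1p\log^+\frac np .$$
Her orders in gaps $k\ge1$ are called *rungs*. Let $h$ be the number of external orders in the queue that have no rung behind them.

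At the birth of a queue, and after each event in it, the *ladder* takes the following steps as a single decision.

1. Keep at most one order in each gap.
2. Post one order in the last gap if the queue was just born, or if $n=0$ and gap $0$ is empty, or if $h>n\varepsilon(n)$.
3. If there are now $2p+1$ rungs, in gaps $k_1<\dots<k_{2p+1}$, cancel the one in gap $k_i$, where $i\in\{p+1,\dots,2p\}$ minimizes $k_{i+1}/k_{i-1}$.

The ladder uses at most $2p+1$ orders per queue and does not depend on the intensities or the rewards.

Let $\Delta$ be the *value of first priority*: the supremum of $W(t,\xi,\rho)-W(t,\xi,\rho')$ over all states, where $\rho'$ results from $\rho$ by one withdrawal. Finally, let
$$A_p=\mathbb E\sum\frac{\varepsilon(n)}n ,$$
where the sum runs over the events of $[0,T]$ that occur in an existing queue and leave it with $n\ge1$ external orders.

**Theorem 3.1.** *Assume (Harrivals), (Hcancel), (Hrewards) and $\Delta<\infty$. If $M\ge2K(2p+1)$, then*
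$$0\le V_\infty-V_M\le3(1+\kappa)^2\,\Delta\,A_p .$$

**Remark 3.1.** The sum $\sum1/n$ measures how many times the queues are renewed. If a queue of length $n$ has total event intensity at most $C_0(1+n)$, its mean is at most $6C_0KT$. If also $n\le L$, then
$$A_p\le6C_0KT\,\frac{\log^+(L/p)}p .$$

**Remark 3.2.** Suppose that the inventory is limited, $f$ is bounded, and $G$ is the wealth marked at the mid-price plus a bounded term. If market orders and price moves have bounded intensities, then $W$ differs from the marked wealth by a bounded amount, so $\Delta<\infty$.

### 3.3 Proof of Theorem 3.1

Two external orders of a queue form a *blind pair* if none of her orders lies between them and the later one arrived after the birth of the queue. The pair stays blind until one of its members leaves. A *failure* is a departure of the head while it forms a blind pair with the second order.

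For $k\ge2$ put
$$\phi(k)=\frac{(1+\kappa)^2}{(k+\kappa-1)(k+\kappa)}\le\frac{(1+\kappa)^2}{k(k-1)}. \tag{3.1}$$

**Lemma 3.1.** *Under the ladder, whatever she cancels in gap $0$, the expected number of failures in $[0,T]$ is at most $3(1+\kappa)^2A_p$.*

*Proof.* Give a blind pair the weight $\phi(k)$, where $k$ is the position of its later member. When the pair disappears, freeze its weight at $1$ if it has caused a failure, and at $0$ otherwise.

*Step 1: each weight is a supermartingale.* For $k\ge3$ we have $\phi(k-1)-\phi(k)=2\phi(k)/(k+\kappa-2)$. By (Hcancel), the drift is at most
$$\big(\theta_t(k-2)+\mu_t\big)\frac{2\phi(k)}{k+\kappa-2}-2\theta_t\phi(k)\le0 .$$
For $k=2$ it is at most
$$(\theta_t+\mu_t)(1-\phi(2))-\theta_t\phi(2)=\frac{\mu_t-\kappa\theta_t}{2+\kappa}\le0 .$$
So the expected number of failures is at most the expected total weight of the blind pairs at their creation. Blind pairs are created only by arrivals and by step 3 of the ladder.

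*Step 2: arrivals.* After each decision, $h\le n\varepsilon(n)$. An order arriving at position $n$ thus creates at most $(n-1)\varepsilon(n-1)$ blind pairs. By (3.1), their total weight is at most $(1+\kappa)^2\varepsilon(n)/n$.

*Step 3: cancelled rungs.* The product of the $p$ ratios $k_{i+1}/k_{i-1}$ is
$$\frac{k_{2p}k_{2p+1}}{k_pk_{p+1}}\le(n/p)^2 .$$
The chosen ratio therefore has logarithm at most $2\varepsilon(n)$. The new blind pairs have one member in $(k_{i-1},k_i]$ and one in $(k_i,k_{i+1}]$. Their total weight is at most
$$(1+\kappa)^2\Big(1-\frac{k_{i-1}}{k_i}\Big)\Big(1-\frac{k_i}{k_{i+1}}\Big)\le\frac{(1+\kappa)^2}4\log^2\frac{k_{i+1}}{k_{i-1}}\le(1+\kappa)^2\varepsilon(n)^2 .$$

To add these costs, let $\sigma=h\varepsilon(n)/n$, with $\sigma=0$ if $n=0$. It vanishes after the decision at birth. A rung is cancelled in step 3 only after a posting caused by $h>n\varepsilon(n)$. That posting resets $\sigma$ to $0$ from a value at least $\varepsilon(n)^2$.

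An arrival at position $n\ge2$ raises $\sigma$ by at most
$$\frac{\varepsilon(n)}n+\frac hn\big(\varepsilon(n)-\varepsilon(n-1)\big)\le\frac{2\varepsilon(n)}n ,$$
because $h\le(n-1)\varepsilon(n)$ before it, and $\varepsilon(n)-\varepsilon(n-1)\le1/(n-1)$. An arrival at position $1$ leaves $\sigma=0$. A departure that leaves $n\ge1$ orders does not increase $h$, and raises $\sigma$ by at most $\varepsilon(n)/n$.

The cancelled rungs thus create an expected weight at most $2(1+\kappa)^2A_p$. Adding Step 2 gives the lemma. ∎

*Proof of Theorem 3.1.* She runs the ladder and keeps track of $\rho$. After a failure she withdraws, which means that she empties gap $0$ and sets $\rho=1$. After every event she then takes the optimal decision of the reduced problem.

She is exposed in a nonempty queue exactly when $\rho=0$. To see this, consider a head departure that results in $\rho=0$. No order present at birth remains. So either gap $1$ held a rung, which moves to gap $0$, or the departure is a failure, or the queue is now empty and step 2 supplies an order.

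Her fills are thus those of a reduced strategy that is optimal except for one forced withdrawal per failure. Let $T_i$ be the event times. Let $Y_i$ be the reward accumulated up to $T_i\wedge T$, plus the value of $W$ at that time before any withdrawal. The Bellman equation gives
$$\mathbb E[Y_{i+1}\mid\mathcal F_{T_i}]\ge Y_i-\Delta\,\mathbf 1\{T_i\le T\text{ is a failure}\}.$$
We sum over $i$, use dominated convergence, and apply Proposition 3.1 and Lemma 3.1. ∎

## 4 Exact cost of the cap in a deep book

### 4.1 Framework

We now fix the quotes and consider $J$ independent stationary queues, typically the best bid and the best ask. In queue $j$, limit orders arrive at rate $\theta_jL$, each external order is cancelled at rate $\theta_j>0$, and market orders arrive at rate $\mu_j>0$. If the last external order leaves, a new one arrives at once, before she can act.

We set $\kappa_j=\mu_j/\theta_j$ and $\nu_j=\theta_j+\mu_j$, and define $\phi_j$ by (3.1) with $\kappa=\kappa_j$. We drop the index $j$ when a single queue is considered. In this section a blind pair is any two external orders of a queue with none of her orders between them.

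The length of a queue has law proportional to $L^n/\Gamma(n+\kappa+1)$, $n\ge1$. Hence, for each $\delta>0$, the probability that $|n-L|>\delta L$ is exponentially small in $L$.

The variable $\xi$ now ranges over a finite set. It contains the inventory and possibly an exogenous signal. Her exposure $u\in\{0,1\}^J$ must lie in a set $U(\xi)$ that contains $0$. She earns at rate $R(\xi,u)$, which includes the expected gain from fills and the inventory penalty.

The *primary events* $e$ are finitely many and have constant rates $\lambda_e>0$, with sum $\lambda$. They are the head cancellation and the market order in each queue $j$, which form a set $E_j$, and signal events independent of the book. Only primary events change $\xi$. Event $e$ sends $(\xi,u)$ to
$$\Gamma_e(\xi,u)=(F_e(\xi,u),r),$$
where $r=u$, except that $r_j=1$ if $e\in E_j$. The vector $r$ lists the queues in which an uncapped market maker can now be exposed. The data $U$, $R$, $\lambda_e$ and $F_e$ do not depend on $L$.

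**(Hergodic)** There are a number $\gamma$ and a function $w$ such that, for all $x=(\xi,r)$,
$$\lambda w(x)=\max_{u\in U(\xi),\,u\le r}\Big\{R(\xi,u)-\gamma+\sum_e\lambda_e\,w(\Gamma_e(\xi,u))\Big\}. \tag{4.1}$$
The maximizer $u^*(x)$ is unique. With $x^*=(\xi,u^*(x))$, the *optimal chain*, which jumps from $x^*$ to $(\Gamma_ex^*)^*$ at rate $\lambda_e$, has a single recurrent class.

Equation (4.1) is the long-run Bellman equation of the reduced problem. As in Proposition 3.1, $\gamma$ is the optimal gain per unit time without a cap. With a cap, the gain is
$$\gamma_{L,M}=\limsup_{T\to\infty}\frac1T\sup\ \mathbb E\int_0^TR(\xi_t,u_t)\,dt\ \le\gamma .$$

### 4.2 Presentation of the constant and main result

The constant comes from a problem with a single blind pair, at positions $(k-1,k)$ of queue $j$. If this pair causes a failure, that head departure does not restore her priority. For $e\in E_j$, let $\Gamma_e^\circ(\xi,u)$ be $\Gamma_e(\xi,u)$ with $r_j$ replaced by $u_j$.

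Define $w_2$ by
$$(\lambda+\theta)w_2(x)=\max_u\Big\{R-\gamma+\sum_{e\notin E_j}\lambda_ew_2\circ\Gamma_e+\sum_{e\in E_j}\lambda_ew\circ\Gamma^\circ_e+\theta w\Big\}, \tag{4.2}$$
and $w_k$, for $k\ge3$, by
$$(\lambda+\theta(k-1))w_k(x)=\max_u\Big\{R-\gamma+\sum_{e\notin E_j}\lambda_ew_k\circ\Gamma_e+\sum_{e\in E_j}\lambda_ew_{k-1}\circ\Gamma_e+\theta(k-3)w_{k-1}+2\theta w\Big\}. \tag{4.3}$$
The braces are evaluated at $(\xi,u)$, and $u$ ranges as in (4.1). The last two terms of (4.3) account for the cancellation of an order ahead of the pair other than the head, and for the cancellation of a member of the pair. Each equation is a contraction in its unknown and has a unique solution. Put
$$v_k^j=\frac{w-w_k}{\phi_j(k)} .$$

**Proposition 4.1.** *Under (Hergodic), $\min_xv^j_k(x)$ is nondecreasing in $k$, $\max_xv^j_k(x)$ is nonincreasing, and the two have a common limit $d_j\ge0$. Moreover, $d_j>0$ if and only if $u_j$ is not constant on the recurrent class of the optimal chain.*

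The proof is in Appendix A. The number $d_j$ is the mean cost of a failure to a market maker who sees it coming. Each step of the recursion gives an upper and a lower bound on it. We set
$$c_j=\tfrac12\,\theta_j(1+\kappa_j)^2d_j,\qquad c=\Big(\sum_{j=1}^J\sqrt{c_j}\Big)^2 .$$

**Theorem 4.1.** *In the framework of Section 4.1, assume (Hergodic). If $L\to\infty$, $M/\log L\to\infty$ and $M/L\to0$, then*
$$\gamma-\gamma_{L,M}=(c+o(1))\,\frac{\log(L/M)}M .$$

The proof is in Appendix B.

**Remark 4.1.** The strategy behind the upper bound posts one order behind every $\ell$-th external order and cancels the orders that become redundant. Informally, it holds about $(L/\ell)\log\ell$ orders in a queue and suffers failures at rate $\theta(1+\kappa)^2\ell/(2L)$. A budget $M_j$ in queue $j$ thus costs about $c_j\log(L/M)/M_j$, and the best split has $M_j$ proportional to $\sqrt{c_j}$.

**Corollary 4.1.** *Assume (Hergodic) and $c>0$, and let $M=M(L)$. Then $\gamma_{L,M}\to\gamma$ as $L\to\infty$ if and only if $M/\log L\to\infty$.*

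*Proof.* The gain is nondecreasing in $M$. If $M/\log L\to\infty$, apply Theorem 4.1 with the cap $\min(M,\lfloor\sqrt L\rfloor)$.

Conversely, suppose that $M=O(\log L)$ along a sequence on which the loss $\epsilon_L$ tends to $0$. Let $a_L=\min(\epsilon_L^{-1/2},\log L)$. The cap $\lceil a_L\log L\rceil$ eventually exceeds $M$. By Theorem 4.1 its loss is asymptotic to $c/a_L$, which eventually exceeds $\epsilon_L$. This contradicts monotonicity. ∎

### 4.3 An example with adverse selection

Take two queues with the same rates. Each has its own independent signal, which turns from benign to toxic at rate $q>0$ and back at rate $q'>0$. A fill earns one unit, and exposure is forbidden while the signal is toxic. Let $P=q'/(q+q')$ be the stationary probability of the benign state.

Exposure does not affect $\xi$, so in (4.1)–(4.3) it is optimal to stay exposed whenever this is allowed. Subtracting the equations (4.1) with and without exposure shows that priority is worth $\pi=\mu/(\nu+q)>0$ in the benign state. Hence the maximizer is unique. The optimal chain is irreducible, so (Hergodic) holds.

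She is exposed when the signal is benign and a head has left since it last became so. This has probability $P\nu/(\nu+q)$, so $\gamma=2\nu\pi P$.

To find $d_j$, start the signal from its stationary law. A pair at $(k-1,k)$, with $k\ge3$, causes a failure with probability $\phi(k)$. It reaches $(1,2)$ at a head departure, which restores her priority. Given that the failure occurs, it follows after an exponential time of rate $\nu+\theta$.

The failure costs $\pi$ if the signal is then benign but has been toxic in the meantime, and nothing otherwise. Hence $d_j=\pi Pq/(\nu+\theta+q)$. In the regime of Theorem 4.1, the relative loss is
$$\frac{\gamma-\gamma_{L,M}}\gamma\sim\Big(1+\frac\mu\theta\Big)\frac q{2\theta+\mu+q}\cdot\frac{\log(L/M)}M .$$

## 5 Model extension to fills that absorb the market order

We return to the setting of Section 3, but a market order that fills the market maker now leaves the head in place. The intensities are the same functions of the external volumes, which now depend on her fills. We change the reduced problem in the same way and define $W$ and $\Delta$ accordingly.

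**Theorem 5.1.** *In this model, assume (Hcancel), (Hrewards) and $\Delta<\infty$. Let $p,B\ge1$ be integers with $M\ge2KB(2p+1)$. Then*
$$V_\infty-V_M\le\Delta\Big[3(1+\kappa)^2A_p+\Big(\frac\kappa{1+\kappa}\Big)^{B-1}\mathbb E\,N_T\Big],$$
*where $N_T$ counts the market orders in $[0,T]$, and both expectations are taken under the strategy described in the proof.*

*Proof.* The first half of the proof of Proposition 3.1 still gives $V_\infty\le W(0,\xi_0,\rho_0)$. Use the strategy of Theorem 3.1 with each order replaced by $B$ orders, and force a withdrawal also when fills exhaust gap $0$.

Market orders now remove the head with intensity $0$ or $\mu_t$, so Lemma 3.1 holds with the same proof. An exhaustion requires $B$ fills with no head departure between them. After the first of these, each further fill precedes the cancellation of the head with conditional probability at most $\kappa/(1+\kappa)$. The expected number of exhaustions is therefore at most $(\kappa/(1+\kappa))^{B-1}\mathbb EN_T$. Each forced withdrawal costs at most $\Delta$, as before. ∎

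Suppose that the conditions of Remark 3.1 hold and that market order intensities are bounded. Put $z=M/\log L$ and take $B$ to be a large multiple of $\log z$. The loss is then $O(\Delta T\,z^{-1}\log z)$ as $z\to\infty$. We do not prove a matching lower bound in this model.

## Conclusion

The long list of ranks in the problem of Abergel, Huré and Pham is needed only because of the cap. Under (Hcancel), one can solve a problem with one integer per price level and implement its solution with a ladder, at a cost bounded by Theorem 3.1. In the deep book of Section 4, the best possible loss is $(c+o(1))\log(L/M)/M$ for $\log L\ll M\ll L$.

These results rely on uniform cancellations, free messages, zero latency and participants who ignore her orders. We have not determined the limiting gain when $M$ is a constant multiple of $\log L$.

## Appendix A. Proof of Proposition 4.1

Let $D_k=w-w_k$, and let $I(\xi,u)$ be the expression in braces in (4.1). Put
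$$\chi_k(x,u)=\lambda w(x)-I(\xi,u)+\theta(k-1)\big(w(x)-w(\xi,u)\big).$$
The function $w$ is nondecreasing in $r$, and $w(x^*)=w(x)$. So $\chi_k(x,u)$ vanishes at $u=u^*(x)$. For any other $u$ it is at least a constant $\chi>0$ independent of $k$.

Equations (4.2) and (4.3) become
$$(\lambda+\theta)D_2(x)=\min_u\Big\{\chi_2+\sum_{e\notin E_j}\lambda_eD_2\circ\Gamma_e+\sum_{e\in E_j}\lambda_e(w\circ\Gamma_e-w\circ\Gamma_e^\circ)\Big\}, \tag{A.1}$$
$$(\lambda+\theta(k-1))D_k(x)=\min_u\Big\{\chi_k+\sum_{e\notin E_j}\lambda_eD_k\circ\Gamma_e+\sum_{e\in E_j}\lambda_eD_{k-1}\circ\Gamma_e+\theta(k-3)D_{k-1}\Big\}. \tag{A.2}$$

*Step 1: monotonicity.* Evaluating (A.1) at a minimum point of $D_2$ gives $D_2\ge0$. Now evaluate (A.2) at a minimum point of $D_k$, and then at a maximum point with $u=u^*$. Since
$$\frac{\nu+\theta(k-3)}{\nu+\theta(k-1)}=\frac{\phi(k)}{\phi(k-1)},$$
we obtain $\min v_{k-1}\le v_k\le\max v_{k-1}$.

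*Step 2: convergence.* By Step 1, the left side of (A.2) is $O(1/k)$. For large $k$ it is below $\chi$, so the minimizer is $u^*(x)$ and $v_k(x)=v_k(x^*)$. On the states of the optimal chain, (A.2) then reads
$$\theta(k+\kappa)(v_k-v_{k-1})=\sum_{e\notin E_j}\lambda_e(v_k\circ\Gamma_e-v_k)+\frac{k+\kappa}{k+\kappa-2}\sum_{e\in E_j}\lambda_e(v_{k-1}\circ\Gamma_e-v_{k-1}).$$
Hence $v_k-v_{k-1}=O(1/k)$. If $Q$ is the generator of the chain, it follows that
$$v_k=\exp\Big(\frac Q{\theta(k+\kappa)}\Big)v_{k-1}+O(k^{-2}).$$
Iterating from a large $k'$ gives $v_k=e^{sQ}v_{k'}+O(1/k')$, where $s\to\infty$ as $k\to\infty$. The chain has one recurrent class, so $e^{sQ}v_{k'}$ tends to a constant function. Since $k'$ is arbitrary, $\max v_k-\min v_k\to0$.

*Step 3: positivity.* Suppose that $u_j$ is constant on the recurrent class. Then $w(\Gamma_ey)=w(\Gamma^\circ_ey)$ for every recurrent $y$ and every $e\in E_j$. Apply the maximum argument of Step 1 to the closed set of states $x$ with $x^*$ recurrent. It gives $D_k=0$ there for all $k$, so $d_j=0$.

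Otherwise there are a recurrent $y$ with $u_j=0$ and an event $e\in E_j$ such that $u_j^*(\Gamma_ey)=1$. Uniqueness of the maximizer gives $w(\Gamma_ey)>w(\Gamma_e^\circ y)$. By (A.1), $D_2(z)>0$ whenever $z^*=y$.

Given $x$, choose a sequence of primary events that leads the optimal chain from $x^*$ to $y$ and contains $i\ge1$ events of $E_j$. If $D_k(x)=0$, then the minimizer is $u^*$ and every term on the right of (A.1) or (A.2) vanishes. For $k\ge i+2$, we can thus lower $k$ to $i+2$ through the last term of (A.2) and then follow the sequence. We reach a state $z$ with $z^*=y$ and $D_2(z)=0$, a contradiction. So $\min v_k>0$ for large $k$, and $d_j>0$ by Step 1. ∎

## Appendix B. Proof of Theorem 4.1

Put $\Lambda=\log(L/M)$, so that $\Lambda\to\infty$ and $\Lambda/M\to0$. Fix an integer $k_0\ge4$, which will tend to infinity last. Constants $C$ may depend on $k_0$ and on other fixed parameters, but not on $L$, $M$, $T$ or the strategy.

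Let $X_t=(\xi_t,u_t)$. Suppose that we follow a blind pair at consecutive positions $(k-1,k)$ of one queue. Set $\Psi_t=w_k(X_t)$, with $k$ the current position, until a member of the pair leaves. Set $\Psi_t=w(X_t)$ when no pair is followed. Apart from the jump made when we start to follow a pair,
$$\int_0^t(R(X_s)-\gamma)\,ds+\Psi_t \tag{B.1}$$
is a supermartingale under every strategy.

This follows from Dynkin's formula and from (4.1)–(4.3) evaluated at $r=u$. We use that $w$ and $w_k$ are nondecreasing in $r$, and that her exposure after an event cannot exceed the vector $r$ prescribed by the equations. The process (B.1) is a martingale as long as she uses the maximizers and has an order in gap $0$ whenever the equations prescribe $r_j=1$.

### B.1 Two lemmas on pairs

**Lemma B.1.** *At a stopping time, take $s\in\{2,3,4\}$ external orders of a queue, the last of them at position $k>k_0$.*

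*(a) The probability that all are present when the last reaches position $k_0$ is at most $Ck^{-s}$. For $s=2$ it is at most $\phi(k)/\phi(k_0)$.*

*(b) Let $s=2$ and $k\ge4k_0$, with $b\le k/4$ external orders between the two. They reach positions $(k_0-1,k_0)$ with probability at least $\phi(k)/\phi(k_0)-Cb/k^3$.*

*Proof.* (a) Departures from the first $m$ positions occur at rate $\theta(m+\kappa)$, and the $s$ orders leave at rate at least $s\theta$. The probability is therefore at most
$$\prod_{m=k_0+1}^k\frac{m+\kappa-s}{m+\kappa},$$
which gives both bounds.

(b) There are $a=k-b-2\ge k/2$ orders ahead of the pair. Let $\zeta$ be the time until $k_0-2$ of them remain. It is a sum of independent exponential variables of rates $\theta(m+\kappa)$, for $k_0-1\le m\le a$. It is independent of the cancellation clocks of the orders behind them. The probability is at least
$$\mathbb E\big[e^{-2\theta\zeta}(1-e^{-\theta\zeta})^b\big]\ge\mathbb Ee^{-2\theta\zeta}-b\,\mathbb Ee^{-3\theta\zeta}.$$
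Finally, $\mathbb Ee^{-2\theta\zeta}=\phi(a+2)/\phi(k_0)\ge\phi(k)/\phi(k_0)$ and $\mathbb Ee^{-3\theta\zeta}\le Ca^{-3}$. ∎

A *marking of size $\eta$* in a queue is a stationary rule that marks pairs of external orders. It depends only on the past of that queue and on independent randomization. For some $k>k_0$ and $H\le\eta k$, it must satisfy the following conditions.

1. All pairs with the same later member are marked at one time, when that member is at a position at least $k$. These times respect the order of the queue.
2. An order belongs to at most $H$ marked pairs whose members are both present.
3. On average, at most $CkH$ pairs are marked per unit time.

A marked pair is *near* when both members are in the first $k_0$ positions. Let $Z$ be the number of near pairs in all queues. It changes only at *front events*, by which we mean departures from the first $k_0$ positions of a queue.

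**Lemma B.2.** *If each queue has a marking of size $\eta$, then the front events with $Z\ge2$ just before or just after them have mean rate at most $C\eta^2$.*

*Proof.* Let $Z^j$ count the near pairs of queue $j$. A pair remains near for a conditional mean time at most $1/(2\theta_j)$. Lemma B.1(a) and Little's law give $\mathbb EZ^j\le CkH\cdot k^{-2}\le C\eta$.

Now consider a pair at the time it is marked, with its later member at position $m\ge k$. Every other pair within the first $m$ positions that is ever marked has been marked by then. At most $2H$ of these share an order with our pair, and there are at most $mH$ others. By Lemma B.1(a), the expected number that are ever near together with our pair is at most
$$C(Hm^{-3}+mHm^{-4})\le CHk^{-3}.$$
Little's law gives $\mathbb P(Z^j\ge2)\le CkH\cdot Hk^{-3}\le C\eta^2$. The queues are independent, so $\mathbb P(Z\ge2)\le C\eta^2$.

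Front events have intensity at most a constant $C_1$. Those with $Z\ge2$ just before them thus have rate at most $C_1\mathbb P(Z\ge2)$. Each one with $Z\ge2$ just after it starts an interval of conditional mean length at least $1/C_1$ on which $Z\ge2$. This gives the same bound for their rate. ∎

### B.2 Lower bound on the loss

We may assume $c>0$, and we mark nothing in the queues with $c_j=0$. For the others set
$$\beta_j=\sqrt{c_j/c},\qquad\tau_j=\frac\Lambda{\beta_jM},\qquad\alpha=\min_j\frac{\min_x v^j_{k_0}(x)}{d_j}.$$
Fix a strategy. In a given queue, let $h_k$ be the number of blind pairs whose later member is at position $k$, with $h_k=0$ if $n<k$.

*Step 1: the loss caused by blind pairs at one position.* In each queue fix a position $k\in[M,L/2]$ and put $H_k=\lceil\tau k\rceil$. When an order moves from position $k$ to $k-1$, mark it with each surviving order among the $H_k$ that were directly ahead of it.

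An order is the later member of at most $H_k$ marked pairs. It is also the earlier member of at most $H_k$ marked pairs still present. Indeed, when the last of these was marked, all their later members stood in the $H_k$ positions behind it. Since $\tau k\ge\Lambda\to\infty$, this is a marking of size $O(\Lambda/M)$.

Blind pairs are marked with intensity at least $\theta(k-2)\min(h_k,H_k)$. By Lemma B.1(b), each reaches $(k_0-1,k_0)$ with probability at least
$$(1-o(1))\frac{(1+\kappa)^2}{k^2\phi(k_0)},$$
uniformly in $k$.

We start to follow such a pair when it gets there, provided that $Z=1$ at that moment. No other pair is then being followed. Each start lowers $\Psi$ by at least $\phi_j(k_0)\alpha d_j$. By Lemma B.2, the pairs that we do not follow have rate $O(\Lambda^2/M^2)$. At most $kH_k$ marked pairs per queue are still on their way at time $T$.

Write $k_j$ for the position chosen in queue $j$. Taking expectations in (B.1), we obtain
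$$\gamma T-\mathbb E\int_0^TR\,dt\ \ge\ (1-o(1))\,2\alpha\sum_jc_j\,\mathbb E\int_0^T\min\Big(\frac{h^j_{k_j}}{k_j},\tau_j\Big)dt-C\frac{\Lambda^2}{M^2}T-C_L, \tag{B.2}$$
where $C_L$ depends neither on $T$ nor on the strategy.

*Step 2: few orders leave many blind pairs.* Suppose that a queue has $n\ge L/2$ and that she holds $N$ orders in it. They cut the positions in $[M,L/2]$ into at most $N+1$ intervals. On an interval starting at $a\ge M$ we have $h_{a+i}\ge i$. Its contribution to $\sum_kk^{-1}(\tau-h_k/k)^+$ is therefore at most
$$\frac1{a^2}\sum_{i\ge0}\big(\tau a-(1-\tau)i\big)^+\le\frac{\tau^2}{2(1-\tau)}+\frac\tau M=(1+o(1))\frac{\tau^2}2 .$$

The sum of $1/k$ over $[M,L/2]$ is $(1+o(1))\Lambda$. So, whatever $n$ is, the average of $\min(h_k/k,\tau)$ with weights proportional to $1/k$ is at least
$$\tau\,\mathbf 1\{n\ge L/2\}-(1+o(1))\frac{(N+1)\tau^2}{2\Lambda}.$$

*Step 3: conclusion.* Average (B.2) over the $k_j$ with these weights. We have $\mathbb P(n\ge L/2)\to1$ and
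$$\sum_jN_j\le M,\qquad\sum_jc_j\tau_j=\frac{c\Lambda}M,\qquad c_j\tau_j^2=\frac{c\Lambda^2}{M^2}.$$
Dividing by $T$ and letting $T\to\infty$ gives
$$\gamma-\gamma_{L,M}\ge\big(\alpha(2c-c)-o(1)\big)\frac\Lambda M .$$
By Proposition 4.1, $\alpha\to1$ as $k_0\to\infty$. This proves the lower bound.

### B.3 Upper bound on the loss

Fix $\delta\in(0,1/2)$ and numbers $\beta_j>0$ with sum $1$. Put
$$M_j=\lfloor\beta_jM\rfloor,\qquad\ell_j=\lceil(1+\delta)L\Lambda/M_j\rceil .$$
Then $\log\ell_j\sim\Lambda$ and $\ell_j/L=O(\Lambda/M)$.

Group the arrivals to queue $j$ into consecutive *batches* of $\ell_j$ orders, with a uniform random phase so that the batches are stationary. She posts one order behind the last order of each batch, unless she would then hold more than $M_j$ orders in that queue. She keeps at most two orders in each gap.

*Step 1: a posting is rarely skipped.* Let $N^*$ be the stationary number of rungs she would hold in a queue if she never skipped a posting. A time is *bad* if, in some queue $j$, either $n<(1-\delta)L$ or $N^*>M_j-2$. Postings are skipped only at bad times.

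Let $s=\theta^{-1}\log\ell$. Let $A$ be the number of arrivals in $(t-s,t]$, and let $S$ be the number of external orders present at both $t-s$ and $t$. A rung posted before $t-s$ lies directly behind one of these $S$ orders. Hence
$$N^*_t\le A/\ell+1+2S .$$

Outside an event of probability exponentially small in $L$, we have $n_{t-s}\le2L$, the queue does not run empty during $(t-s,t]$, and $A\le(1+\delta/2)L\log\ell$. The last bound gives $A/\ell\le(1-\delta/4)M_j$ for large $L$.

Given $n_{t-s}\le2L$, the variable $S$ is dominated by a binomial variable of mean at most $2L/\ell=o(M)$. By Chernoff's bound, $S\le\delta M_j/10$ outside an event of probability exponentially small in $M$. So a given time is bad with probability at most $e^{-M/C}$.

A time $t\ge L$ is *clean* if $[t-L,t]$ contains no bad time and all external orders present at $t$ arrived after $t-L$. In stationarity, the bad set is entered as often as it is left. By the Cauchy–Schwarz inequality, this rate is at most $CL\,\mathbb P(\text{bad})^{1/2}$. Since $M/\log L\to\infty$,
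$$\mathbb P(t\text{ is not clean})\le CL^2e^{-M/C}=o(L^{-2}). \tag{B.3}$$

At a clean time, the gap between two consecutive external orders holds $\min(2,i)$ orders, where $i$ is the difference of their batch numbers.

*Step 2: the choice of exposure.* When an order arrives at a position at least $(1-\delta)L$, mark it with each order present from its own batch and from the previous batch. This is a marking of size $O(\Lambda/M)$, with $H=3\ell$.

Whenever $Z=1$ and the near pair lies in one batch, she follows this pair. Its members are then consecutive, since an order between them would give a second near pair. She uses the maximizer of (4.2) or (4.3) while she follows a pair, and $u^*$ otherwise. In both cases $r$ lists the queues in which her gap $0$ is actually nonempty. Define $\Psi$ accordingly.

The process (B.1) is then a martingale up to additional bounded jumps. These occur only at the following events.

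- (a) A marked pair within one batch becomes near, and she starts to follow it. This lowers $\Psi$ by at most $\phi(k_0)\max v_{k_0}$.
- (b) A front event has $Z\ge2$ just before or just after it.
- (c) A head departure leaves gap $0$ empty although the equations prescribe $r_j=1$.

*Step 3: events (b) and (c) are negligible.* By Lemma B.2, events (b) have rate $O(\Lambda^2/M^2)$. Head departures have bounded intensity, so by (B.3) we may ignore those that occur when the time just before them is not clean.

Consider any other event (c) that is not of type (b). Gap $1$ was empty, so the first two orders were in one batch, and she was following this pair. Equation (4.2) prescribes $r_j=u_j$. So she was exposed with a single order, which has just been filled.

She has held this single order in gap $0$ since the previous head departure in the queue, at a time $t'$. Just before $t'$, gap $1$ therefore held at most one order. If that time was clean, the first two orders were then in the same or adjacent batches, and the second and third were in the same batch. Thus $Z\ge2$ just before $t'$.

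Each $t'$ is charged at most once. By Lemma B.2 and (B.3), events (c) also have rate $O(\Lambda^2/M^2)$.

*Step 4: the cost of events (a).* Batches are completed at rate $(1+o(1))\theta L/\ell$, and each contains at most $\ell^2/2$ pairs. By Lemma B.1(a), a marked pair becomes near with probability at most
$$(1+o(1))\frac{(1+\kappa)^2}{(1-\delta)^2L^2\,\phi(k_0)} .$$
Taking expectations in (B.1) and summing over the queues, we obtain
$$\gamma-\gamma_{L,M}\le\frac{1+\delta}{(1-\delta)^2}\sum_j\frac{\theta_j(1+\kappa_j)^2\max_x v^j_{k_0}(x)}{2\beta_j}\cdot\frac\Lambda M+o\Big(\frac\Lambda M\Big).$$

Letting $k_0\to\infty$ and $\delta\to0$ gives
$$\limsup\ \frac M\Lambda(\gamma-\gamma_{L,M})\le\sum_j\frac{c_j}{\beta_j}.$$
The infimum of the right side over $(\beta_j)$ is $(\sum_j\sqrt{c_j})^2=c$. Together with Section B.2, this proves Theorem 4.1. ∎
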